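# The Price of Clauses in Invariant Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms such as IC3/PDR prove safety by constructing an inductive invariant in CNF over the state variables. This paper studies what that output format costs. Suppose that a system with $n$ Boolean variables has an invariant of just *two clauses*. It is known that an invariant in DNF can then be found with $O(n^2)$ inductiveness queries.

We show that finding an invariant in CNF with at most $M$ clauses has query complexity $2^{\Theta(n/\log M)}$ in the black-box Hoare-query model, for $n^3\le M\le 2^{n/\log n}$. If queries and output clauses are counted together, the optimal cost is $2^{\Theta(\sqrt n)}$. The lower bound holds for monotone invariants and transitive transition relations of polynomial size. It covers every variant of PDR that fits the model and introduces no auxiliary variables.

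The difficulty persists when the algorithm can read the system. For every fixed $0<\varepsilon<1$, it is $\Sigma_2^P$-hard to distinguish systems with a two-clause invariant from safe systems whose CNF invariants all have more than $2^{n^{1-\varepsilon}}$ clauses. At the threshold $2^{n/\log n}$, the same problem is in $\mathrm{P}^{\mathrm{NP}}$.

## 1 Introduction

SAT-based verification searches for an inductive invariant through a series of satisfiability checks. In IC3/PDR [Bradley 2011; Eén et al. 2011] the invariant is assembled clause by clause. Such an algorithm must be slow when every CNF invariant is long. One hopes that good generalization makes it fast when some CNF invariant is very short.

Feldman, Immerman, Sagiv and Shoham [2020] introduced the *Hoare-query model* to study such algorithms. They proved an exponential lower bound for invariants with linearly many clauses, using systems of exponential diameter. They also observed that a constant number of clauses is an easy case: distribute the clauses into a DNF with short cubes, and run the dual of Houdini [Flanagan and Leino 2001].

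**Clausal inference.** That procedure returns a DNF, whose equivalent CNF can be exponentially long. It therefore says nothing about an algorithm that must return clauses. We study the problem such an algorithm faces: given that a $k$-clause invariant exists, find an invariant with at most $M$ clauses, where $M$ may be far larger than $k$. For $k=1$ the dual of Houdini returns a single clause, so the first interesting case is $k=2$.

**Results.** We ask two questions.

1. If a two-clause invariant exists, can a black-box algorithm efficiently find a CNF invariant of reasonable size?
2. If not, does it help to read the transition relation?

The answer to the first is no, and we determine the trade-off between queries and clauses up to a constant factor in the exponent. The answer to the second is that polynomial time with a SAT oracle still does not suffice, unless the polynomial hierarchy collapses.

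Our contributions are as follows. Throughout, CNF invariants are over the state variables only.

- We prove that, for $n^3\le M\le 2^{n/\log n}$, finding an $M$-clause invariant when a two-clause invariant exists requires $2^{\Omega(n/\log M)}$ queries. This holds even for randomized, computationally unrestricted algorithms that use interpolation (§5).
- We give a matching deterministic algorithm that uses only inductiveness queries. A variant handles any fixed $k$ with $2^{O(\sqrt n\log n)}$ queries and clauses (§6).
- We prove that telling $2$ clauses from more than $2^{n^{1-\varepsilon}}$ is $\Sigma_2^P$-hard, while telling $2$ from more than $2^{n/\log n}$ is in $\mathrm{P}^{\mathrm{NP}}$ (§7).
- We show that the phenomenon is specific to induction. Two-clause formulas are learnable with short CNF hypotheses from $O(n^2)$ labeled counterexamples, but ICE learning with polynomial-size CNF hypotheses takes $2^{\Omega(n/\log n)}$ rounds (§8).

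## 2 Overview

### 2.1 Example: Two Bit Matrices

The program in Fig. 1 has two $r\times 2s$ bit matrices $a$ and $b$. Its code depends on a vector $v$ that selects one column $v_j$ in each row $j$.

```
init a = b = 0
while *:
  either  // shuffle
    assume a and b differ in at most one row
    a, b := any matrices whose 1s are among the old 1s of (a or b)
  or      // load
    a, b := any matrices such that (a or b) has at most s 1s in each
            row, and has a 0 in at least one of the cells (j, v_j)
  assert not (a = b = all 1s)
```
*Fig. 1. A system with an obvious DNF invariant and a hidden two-clause invariant.*

The program is safe because the first row of $a\vee b$ always contains a zero. This fact is a DNF with $2s$ cubes, but as a CNF it has $2^{2s}$ clauses. There is also a two-clause invariant,

$$I_v=\Big(\bigvee_{j}\neg a_{j,v_j}\Big)\wedge\Big(\bigvee_{j}\neg b_{j,v_j}\Big),$$

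which depends on $v$. Can an algorithm find a short CNF invariant without searching for $v$?

### 2.2 Few Clauses Force Over-Generalization

Suppose a candidate excludes a state, and consider one row. There are $2^{2s}$ ways to divide the cells of that row between $a$ and $b$. Each division gives a predecessor that must also be excluded. If the candidate has only $2^s$ clauses, one clause excludes many of these predecessors, so it ignores at least half of the row. That clause also excludes a state in which the row is at least half empty.

We repeat this for every row, and find an excluded state in which *all* rows are at least half empty. Such a state can be loaded unless it covers all the cells $(j,v_j)$. So any short CNF is an invariant for at most a $2^{-r}$ fraction of the vectors $v$. As $n=4rs$, the algorithm must pay either $2^s$ clauses or about $2^r$ queries.

### 2.3 Long Invariants Are Informative

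The same effect gives an algorithm. The dual of Houdini computes a set of pairs of literals, which contains the product of the two unknown clauses. We show that if this set has no short CNF, then it has a large empty rectangle. One of the two unknown clauses must avoid the corresponding side of the rectangle. A two-way branch thus eliminates many literals at once.

## 3 Background

**Systems and invariants.** A state is a valuation of a vocabulary $\Sigma$ of $n$ Boolean variables. A transition system is a triple of propositional formulas $(\mathit{Init},\delta,\mathit{Bad})$, with $\delta$ over $\Sigma\uplus\Sigma'$. An *invariant* is a formula $I$ over $\Sigma$ such that $\mathit{Init}\Rightarrow I$, $I\wedge\delta\Rightarrow I'$ and $I\Rightarrow\neg\mathit{Bad}$.

We identify a clause with its set of literals. The class $\mathrm{CNF}_M$ consists of the conjunctions of at most $M$ clauses over $\Sigma$. A CNF is *monotone* if all its literals are negative. Logarithms are base 2, and $[r]=\{1,\dots,r\}$.

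**Queries.** We use the models of Feldman et al. [2020]. The algorithm knows $\mathit{Init}$ and $\mathit{Bad}$, and accesses $\delta$ only through queries of the following kinds.

- A *Hoare query* $(\alpha,\beta)$ returns whether $\alpha\wedge\delta\Rightarrow\beta'$.
- An *inductiveness query* takes $\alpha$ with $\mathit{Init}\Rightarrow\alpha$ and $\alpha\Rightarrow\neg\mathit{Bad}$. It either confirms that $\alpha$ is an invariant or returns a transition from $\alpha$ to $\neg\alpha$.
- An *interpolation query* $(\alpha,\beta,k_1,k_2)$ returns $\bot$ if some trace of $k_1+k_2$ steps leads from $\alpha$ to $\neg\beta$. Otherwise it returns a formula $\rho$ such that all $k_1$-step traces from $\alpha$ end in $\rho$, and all $k_2$-step traces from $\rho$ end in $\beta$.

When several answers are legal, complexity is measured against the worst choice. An inductiveness query can be simulated with $O(n)$ Hoare queries, by fixing the counterexample one bit at a time.

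## 4 Clausal Invariant Inference

**Definition 4.1.** In *$(k,M)$-inference*, the input is a transition system that is promised to have an invariant in $\mathrm{CNF}_k$. The task is to output an invariant in $\mathrm{CNF}_M$.

**Theorem 4.2.** *The following hold in both the Hoare-query model and the inductiveness-query model.*

1. *For $n^3\le M\le 2^{n/\log n}$, the query complexity of $(2,M)$-inference is $2^{\Theta(n/\log M)}$.*
2. *Suppose an algorithm may output any CNF invariant, and pays one unit for each query and each output clause. Its optimal worst-case cost on systems with an invariant in $\mathrm{CNF}_2$ is $2^{\Theta(\sqrt n)}$.*

The lower bounds are proved in §5 and the upper bounds in §6.

We first recall the dual Houdini procedure, which serves as both a baseline and a subroutine. Let $L_1,\dots,L_k$ be sets of literals. We read a set $H\subseteq L_1\times\dots\times L_k$ as the DNF whose cubes are the tuples of $H$. With this convention, $C_1\wedge\dots\wedge C_k$ is equivalent to $C_1\times\dots\times C_k$.

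```
procedure Prune(H)
  delete from H every tuple whose cube is consistent with Bad
  loop
    if Init does not imply H: fail
    ask the inductiveness query H
    if H is an invariant: return H
    given the counterexample (σ, σ'), delete every tuple true in σ
```

**Lemma 4.3.** *Prune makes at most $|H|+1$ queries, and either fails or returns an invariant. If $I=C_1\wedge\dots\wedge C_k$ is an invariant and $C_1\times\dots\times C_k\subseteq H$, then Prune returns a set that still contains this product.*

*Proof.* Every counterexample deletes a tuple, which gives the first claim. The tuples of the product imply $I$, so they survive the first line. As long as $H$ contains the product, we have $\mathit{Init}\Rightarrow I\Rightarrow H$, so the procedure does not fail. A counterexample has $\sigma'\not\models H$. Hence $\sigma'\not\models I$, and so $\sigma\not\models I$. No tuple of the product is therefore true in $\sigma$. ∎

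Starting from all pairs of literals, Prune finds a DNF invariant with at most $4n^2+1$ queries whenever a two-clause invariant exists.

## 5 The Information Complexity of Clausal Inference

**Theorem 5.1.** *Let $r,s\ge1$ and $n\ge4rs$. There is a class of systems over $n$ variables, each with a transitive transition relation of size $n^{O(1)}$ and a monotone two-clause invariant, for which the following holds.*

*Suppose a randomized, computationally unrestricted algorithm makes at most $q$ Hoare, inductiveness and interpolation queries, of any length and depth. Suppose that on each system of the class it outputs an invariant in $\mathrm{CNF}_{2^s}$ with probability at least $1/2$. Then $q\ge2^{r-1}-1$.*

For the lower bound of Theorem 4.2(1), take $s=\lceil\log M\rceil$ and $r=\lfloor n/(4s)\rfloor$. For that of Theorem 4.2(2), take $r=s=\lfloor\sqrt n/2\rfloor$.

### 5.1 Matrix Systems

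We allow any number $c>s$ of columns, for later use in §7. The vocabulary contains *matrix variables* $a_{j,i},b_{j,i}$ for $j\in[r]$ and $i\in[c]$. It may also contain *spare variables*, which the following definitions leave unconstrained. The formula $\mathit{Init}$ says that all matrix variables are false, and $\mathit{Bad}$ says that all are true.

For a state $\sigma$, let

$$U_j(\sigma)=\{i:\sigma\models a_{j,i}\vee b_{j,i}\},\qquad \mathrm{box}(\sigma)=U_1(\sigma)\times\dots\times U_r(\sigma).$$

A state is *sparse* if $|U_j(\sigma)|\le s$ for all $j$. It is *aligned* if $a$ and $b$ differ in at most one row. A pair $(\sigma,\sigma')$ is a *shuffle* if $\sigma$ is aligned and $U_j(\sigma')\subseteq U_j(\sigma)$ for all $j$. For $v\in[c]^r$, the formula $I_v$ is as in §2.1.

**Lemma 5.2.** *Suppose every transition $(\sigma,\sigma')$ of $\delta$ is a shuffle or satisfies $v\notin\mathrm{box}(\sigma')$. Then $I_v$ is an invariant of $(\mathit{Init},\delta,\mathit{Bad})$.*

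*Proof.* Clearly $\mathit{Init}\Rightarrow I_v\Rightarrow\neg\mathit{Bad}$. Consider a transition with $\sigma'\not\models I_v$. Then $v\in\mathrm{box}(\sigma')$, so the transition is a shuffle and $v\in\mathrm{box}(\sigma)$.

Since $\sigma$ is aligned, both $a_{j,v_j}$ and $b_{j,v_j}$ hold in $\sigma$ in every row except possibly one. In that row at least one of them holds. So $\sigma$ falsifies one of the two clauses of $I_v$. ∎

**Lemma 5.3.** *If $J\in\mathrm{CNF}_{2^s}$ excludes $\mathit{Bad}$ and is preserved by all shuffles, then $J$ excludes some sparse state.*

*Proof.* For $j=0,\dots,r$ we construct a state $\sigma_j\not\models J$ with $|U_l(\sigma_j)|\le s$ for all $l\le j$. Let $\sigma_0$ be any bad state.

Given $\sigma_{j-1}$, define a state $\tau_A$ for every $A\subseteq[c]$ as follows.

- In each row $l\ne j$, both $a$ and $b$ are the indicator of $U_l(\sigma_{j-1})$.
- In row $j$, $a$ is the indicator of $A$, and $b$ is the indicator of $[c]\setminus A$.
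- The spare variables are false.

The pair $(\tau_A,\sigma_{j-1})$ is a shuffle, so $\tau_A\not\models J$. Hence some clause $C$ of $J$ is false in $\tau_A$ for at least $2^{c-s}$ sets $A$.

Let $K$ be the set of columns $i$ such that $C$ mentions $a_{j,i}$ or $b_{j,i}$. For each $i\in K$, the condition $\tau_A\not\models C$ determines whether $i\in A$. Thus $2^{c-s}\le2^{c-|K|}$, that is, $|K|\le s$.

Take some $\tau_A\not\models C$, and set $a_{j,i}$ and $b_{j,i}$ to false for all $i\notin K$. The resulting state $\sigma_j$ still falsifies $C$. It has $U_j(\sigma_j)\subseteq K$, and $U_l(\sigma_j)=U_l(\sigma_{j-1})$ for $l\ne j$. ∎

### 5.2 Proof of the Lower Bound

*Proof of Theorem 5.1.* Take $c=2s$, and add spare variables to reach $n$ variables in total. Call $(\sigma,\sigma')$ a *load* if $\sigma'$ is sparse. For $v\in[c]^r$, let $\delta_v$ consist of all shuffles and of those loads with $v\notin\mathrm{box}(\sigma')$. The class consists of the systems $(\mathit{Init},\delta_v,\mathit{Bad})$.

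By Lemma 5.2, $I_v$ is an invariant for $\delta_v$. Threshold functions have polynomial-size formulas, so $\delta_v$ has one too. For transitivity, observe the following.

- Two shuffles compose to a shuffle.
- Any step followed by a load of $\delta_v$ is a load of $\delta_v$.
- A load of $\delta_v$ followed by a shuffle is a load of $\delta_v$, because shuffles only shrink the sets $U_j$.

Let $\delta_*$ consist of all shuffles and *all* loads. Fix a legal answer for $\delta_*$ to every query, and call it the *default answer*.

*Claim. For each query there is a sparse state $\sigma$ such that the default answer is legal for $\delta_v$ whenever $v\notin\mathrm{box}(\sigma)$.*

A positive answer, including an interpolant, remains legal when transitions are removed. A negative answer is justified by a trace of $\delta_*$; for an inductiveness query, this trace is the returned transition. If the trace consists of shuffles, it is a trace of every $\delta_v$. In these cases any sparse $\sigma$ will do.

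Otherwise, let $\sigma$ be the state entered by the last load of the trace. Replace every state strictly between the start of the trace and this occurrence of $\sigma$ by the all-false state. The all-false state is sparse and its box is empty. So whenever $v\notin\mathrm{box}(\sigma)$, the result is a trace of $\delta_v$ with the same length and endpoints. This proves the claim.

Let the oracle for $\delta_v$ give the default answer whenever it is legal. Fix the algorithm's random choices, and run it on default answers for at most $q$ queries. The claim yields at most $q$ sparse states. If the run outputs some $J\in\mathrm{CNF}_{2^s}$ that excludes $\mathit{Bad}$ and is preserved by shuffles, Lemma 5.3 yields one more sparse state $\hat\sigma\not\models J$.

Suppose $v$ lies in none of the boxes of these states. Then the run on $\delta_v$ coincides with the default run, and it does not output an invariant in $\mathrm{CNF}_{2^s}$. Indeed, such an invariant would be a formula $J$ as above, but $\delta_v$ can load $\hat\sigma$ from an initial state.

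The box of a sparse state contains at most a $2^{-r}$ fraction of $[c]^r$. So the algorithm succeeds on a uniformly random $v$ with probability at most $(q+1)2^{-r}$. Averaging over its random choices gives $(q+1)2^{-r}\ge1/2$. ∎

### 5.3 Consequences for PDR

Consider any variant of PDR that fits the Hoare-query model and returns a CNF over $\Sigma$. Whatever its heuristics for generalization and pushing, it spends $2^{\Omega(\sqrt n)}$ queries and clauses on some system of our class. Prune needs only $O(n^2)$ inductiveness queries on the same class. Feldman et al. [2020] found a class on which a simple form of PDR beats every inductiveness-query algorithm. Theorem 5.1 gives a separation in the opposite direction.

Their polynomial bound for PDR-1 assumes that every reachable state is reachable in at most one step, and that the reachable set is a short monotone CNF. Our systems satisfy the first assumption. So the second cannot be weakened to the existence of a short monotone invariant.

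**Remark 5.4.** Letting a Hoare-query algorithm choose between CNF and DNF output does not avoid the lower bound, if the promise is relaxed slightly. Add an immutable bit $z$. Run $(\mathit{Init},\delta_v,\mathit{Bad})$ when $z$ is false, and the dual system $(\mathit{Bad},\delta_v^{-1},\mathit{Init})$ when $z$ is true. The invariant $z\oplus I_v$ has a CNF with $r^2+2$ clauses and a DNF with $r^2+2$ cubes.

A CNF invariant restricted to $\neg z$ is a CNF invariant for $\delta_v$. So is the negation of a DNF invariant restricted to $z$. A Hoare query to the combined system amounts to two Hoare queries to $\delta_v$. The cost therefore remains $2^{\Omega(\sqrt n)}$.

## 6 Trading Queries for Clauses

### 6.1 A Matching Upper Bound for Two Clauses

**Theorem 6.1.** *Let $w\le n$ be a power of two. There is a deterministic algorithm for $(2,\,5n^22^{20w})$-inference that makes $O(n^22^{4n/w})$ inductiveness queries. It runs in time $n^{O(1)}2^{4n/w+20w}$, where each query and each SAT check against $\mathit{Init}$ or $\mathit{Bad}$ counts as one step.*

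For the upper bound of Theorem 4.2(1), take the largest power of two $w$ with $5n^22^{20w}\le M$. For large $n$ and $M\ge n^3$, this $w$ exists and is $\Theta(\log M)$. For Theorem 4.2(2), take $w=\Theta(\sqrt n)$.

Let $H\subseteq L_1\times L_2$. A *gap* of $H$ is a pair $(Z_1,Z_2)$ with $Z_i\subseteq L_i$ and $(Z_1\times Z_2)\cap H=\emptyset$. A gap is *wide* if, for some integer $0\le d\le\log w$, one side has at least $w/2^d$ elements and the other has at least $(d+1)w$. Since $2^{-x}\le1-x/2$ on $[0,1]$, every wide gap satisfies

$$2^{-|Z_1|/w}+2^{-|Z_2|/w}\le2^{-2^{-d}}+2^{-d-1}\le1.\tag{1}$$

**Lemma 6.2.** *Given $H$, in time $n^{O(1)}2^{20w}$ one can find either a wide gap, or a CNF equivalent to $H$ with at most $5n^22^{20w}$ clauses.*

*Proof.* Associate with a gap the clause $(L_1\setminus Z_1)\cup(L_2\setminus Z_2)$. Every pair of $H$ contains a literal of this clause, so $H$ implies the clause. Conversely, if $\sigma\not\models H$, then the literals of $L_1$ and of $L_2$ that are true in $\sigma$ form a gap. The clause of any maximal gap containing it is false in $\sigma$. It thus suffices to list a small family of gaps that includes all maximal ones.

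*The search.* For $P\subseteq L_1$, let $P^\perp$ be the largest set such that $(P,P^\perp)$ is a gap. Define $P^\perp\subseteq L_1$ for $P\subseteq L_2$ symmetrically.

We explore a forest. A node of level $d$ is a gap $(P_1,P_2)$ with $|P_1|=|P_2|=w/2^d$. The roots are all nodes of level $\log w$, of which there are at most $4n^2$.

At a node of level $d$, if $P_1^\perp$ or $P_2^\perp$ has at least $(d+1)w$ elements, we have found a wide gap and stop. Otherwise, the children of the node are all gaps $(Q_1,Q_2)$ with

$$Q_1\subseteq P_2^\perp,\qquad Q_2\subseteq P_1^\perp,\qquad |Q_1|,|Q_2|\le2w/2^d.$$

A child whose sides both have size exactly $2w/2^d$ is a node of level $d-1$. This cannot occur for $d=0$, because then $|P_i^\perp|<w$. Every other child is a leaf. At a leaf we list $(Q_1,Q_1^\perp)$ if $|Q_1|<2w/2^d$, and $(Q_2^\perp,Q_2)$ otherwise. We also list $(L_1,\emptyset)$ and $(\emptyset,L_2)$.

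*Every maximal gap is listed.* Assume that the search finds no wide gap, and let $(Z_1,Z_2)$ be maximal. If one side is empty, it is one of the two extra gaps.

Otherwise, start at a root with $P_i\subseteq Z_i$. At any node with $P_i\subseteq Z_i$ we have $Z_1\subseteq P_2^\perp$ and $Z_2\subseteq P_1^\perp$. So we can move to a child with $Q_i\subseteq Z_i$ and $|Q_i|=\min(|Z_i|,2w/2^d)$. At the leaf that ends this path, the side used for listing satisfies $Q_i=Z_i$. By maximality, the other side of $(Z_1,Z_2)$ is $Z_i^\perp$.

*Counting.* At level $d$, let $B_d$ be the number of subsets of size at most $2w/2^d$ in a set of size $(d+1)w$. This bounds the number of choices for each side of a child. We have $B_0=2^w$. For $d\ge1$, the bound $\sum_{i\le t}\binom Ni\le(eN/t)^t$ gives

$$B_d\le\big(e(d+1)2^{d-1}\big)^{2w/2^d}\le2^{(2d+1/2)\,2w/2^d}.$$

Since $\sum_{d\ge1}(2d+\frac12)2^{-d}=\frac92$, we obtain $\prod_dB_d\le2^{10w}$. So there are at most $4n^2\prod_dB_d^2\le4n^22^{20w}$ leaves. The same bound holds for the number of pairs examined at each level. The size and time bounds follow. ∎

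The algorithm starts with $L_1$ and $L_2$ both equal to the set of all $2n$ literals.

```
procedure Infer(L1, L2)
  H := Prune(L1 × L2), and fail if Prune fails
  apply Lemma 6.2 to H
  if it yields a CNF J: return J
  let (Z1, Z2) be the wide gap
  return Infer(L1 \ Z1, L2), or Infer(L1, L2 \ Z2) if that fails
```

*Proof of Theorem 6.1.* Any returned CNF is equivalent to an output of Prune, so it is an invariant.

Let $C_1\wedge C_2$ be an invariant, and consider a call with $C_i\subseteq L_i$ for $i=1,2$. By Lemma 4.3, Prune succeeds and $C_1\times C_2\subseteq H$. Every gap therefore has $C_1\cap Z_1=\emptyset$ or $C_2\cap Z_2=\emptyset$. So one of the two recursive calls again satisfies $C_i\subseteq L_i$. Both sides of a wide gap are nonempty, so the call succeeds by induction on $|L_1|+|L_2|$.

By (1) and induction on the same quantity, the recursion tree of any call has at most $2^{(|L_1|+|L_2|)/w}$ leaves. There are thus fewer than $2\cdot2^{4n/w}$ calls in total. Each makes at most $4n^2+1$ queries and applies Lemma 6.2 at most once. ∎

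### 6.2 Extension to More Clauses

Theorem 5.1 applies to every $k\ge2$. For fixed $k$, the exponent $\sqrt n$ remains correct up to a logarithmic factor.

**Theorem 6.3.** *For $1\le k,w\le n$, the $(k,(2n+2)^{kw})$-inference problem can be solved with $(2n)^{O(k^2n/w)}$ inductiveness queries. In particular, for $w=\lceil\sqrt{kn}\rceil$, the numbers of queries and clauses are both $2^{O(k^{3/2}\sqrt n\log n)}$.*

*Proof.* A recursive call receives $L_1,\dots,L_k$ and $H\subseteq\prod_iL_i$. Initially these contain all literals and all tuples. The call first replaces $H$ by Prune($H$), and fails if Prune fails.

For $S\subseteq[k]$, call a partial tuple in $\prod_{i\in S}L_i$ *live* if it extends to a tuple of $H$. Consider a set $S$ and sets $Z_i\subseteq L_i$ for $i\in S$, such that $|Z_i|\le w$ and $\prod_{i\in S}Z_i$ contains no live tuple. Then $H$ implies the clause $\bigcup_{i\in S}(L_i\setminus Z_i)$. Let $J$ be the conjunction of all these clauses. There are at most $(1+(2n+1)^w)^k\le(2n+2)^{kw}$ of them. If $J\equiv H$, return $J$.

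Otherwise, take $\sigma\models J\wedge\neg H$. Let $Z_i$ be the literals of $L_i$ that are true in $\sigma$, and let $S=\{i:|Z_i|\le w\}$. The corresponding clause is false in $\sigma$, so it is not a clause of $J$. Hence there is a live tuple $g\in\prod_{i\in S}Z_i$. Recurse on each of the following alternatives.

- (a) Delete from $H$ all extensions of $g$.
- (b) For one $i\notin S$, delete $Z_i$ from $L_i$ and restrict $H$ accordingly.

Let $I=\bigwedge_iC_i$ be an invariant with $\prod_iC_i\subseteq H$. If $g\notin\prod_{i\in S}C_i$, then (a) preserves this inclusion. Otherwise, $\sigma$ satisfies $C_i$ for every $i\in S$. But $I\Rightarrow H$ gives $\sigma\not\models I$. So $C_i\cap Z_i=\emptyset$ for some $i\notin S$, and that instance of (b) preserves the inclusion. By Lemma 4.3, Prune never fails along some branch.

Alternative (a) deletes a tuple, and (b) deletes more than $w$ literals. Every branch therefore has length at most $\Delta=(2n)^k+2kn$, with at most $2kn/w$ steps of type (b). In particular the recursion terminates and returns an invariant.

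A call is determined by its depth and by the positions and indices of its steps of type (b). So there are at most $(\Delta+1)(k\Delta+1)^{2kn/w}=(2n)^{O(k^2n/w)}$ calls. Each makes at most $(2n)^k+1$ queries. ∎

## 7 The Computational Complexity of Clausal Inference

An algorithm that reads Fig. 1 can simply extract $v$. We now hide $v$ computationally. Let $\mathrm{Gap}(M)$ be the following promise problem. Given the formulas of a transition system, accept if it has an invariant in $\mathrm{CNF}_2$, and reject if it has none in $\mathrm{CNF}_{M(n)}$.

**Theorem 7.1.**

1. *For every fixed $0<\varepsilon<1$, $\mathrm{Gap}(2^{n^{1-\varepsilon}})$ is $\Sigma_2^P$-hard, even when restricted to safe systems.*
2. *$\mathrm{Gap}(2^{n/\log n})$ can be solved in polynomial time with a SAT oracle.*

By part 1, if a polynomial-time algorithm with a SAT oracle outputs a CNF invariant whenever a two-clause invariant exists, then $\Sigma_2^P=\mathrm{P}^{\mathrm{NP}}$.

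Part 1 also shows that deciding whether a two-clause invariant exists is $\Sigma_2^P$-complete, since one can guess the clauses and check them. The tractability of a constant number of clauses noted by Feldman et al. [2020, §4] should therefore be read as a statement about their promise variant, whose negative instances are unsafe.

### 7.1 Hiding a Witness in the Matrix

We use the expanders of Guruswami, Umans and Vadhan, with their error parameter set to $1/2$.

**Theorem 7.2** (Guruswami et al. [2009]). *Fix $\eta>0$. For all $m$ and $2\le K\le2^m$, there is a function $\Gamma:\{0,1\}^m\times[D]\to[c]$, uniformly computable in time polynomial in $m$, with*

$$D=O\big((m\log K)^{1+1/\eta}\big),\qquad c\le D^2K^{1+\eta},$$

*such that $|\Gamma(Y\times[D])|\ge DK/2$ for every set $Y$ of size $K$.*

*Proof of Theorem 7.1(1).* We reduce from the truth of $\exists y\,\forall x\,\phi(y,x)$, where $y,x\in\{0,1\}^m$. By padding, we may assume that $m$ is large. Let $s$ be a fixed power of $m$, to be chosen at the end.

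Apply Theorem 7.2 with $\eta=\varepsilon/2$ and $K=2s+1$. Expansion implies $c>s$. We use the matrices of §5.1, with $c$ columns and with rows indexed by pairs $(p,t)\in[m]\times[D]$.

For $1\le p\le m$, say that $y\in\{0,1\}^p$ *fits* a state $\sigma'$ if

$$\Gamma(y0^{m-p},t)\in U_{(p,t)}(\sigma')\quad\text{for all }t\in[D].$$

At most $2s$ strings of each length fit a sparse state. Indeed, $2s+1$ such strings would have more than $sD$ images under $\Gamma$, all lying in a union of $D$ sets of size at most $s$.

*The system.* The spare variables encode a *certificate*. It consists of lists $\Lambda_p\subseteq\{0,1\}^p$ for $p\in[m]$, each with at most $2s$ entries, and an assignment $x_y$ for each $y\in\Lambda_m$. Let $\Lambda_0$ contain only the empty string. The certificate is *valid for $\sigma'$* if the following hold.

- (i) For every $p<m$, each one-bit extension of a string in $\Lambda_p$ that fits $\sigma'$ belongs to $\Lambda_{p+1}$.
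- (ii) For every $y\in\Lambda_m$, $\phi(y,x_y)$ is false.

The relation $\delta$ consists of all shuffles, and of all pairs $(\sigma,\sigma')$ such that $\sigma'$ is sparse and the certificate in $\sigma$ is valid for $\sigma'$.

To express $\delta$ as a polynomial-size formula, the certificate also stores the gate values of circuits for the $O(smD)$ evaluations of $\Gamma$ in (i). Validity requires these values to be correct. The reduction then runs in polynomial time. All reachable states are sparse and $c>s$, so the system is safe.

*True instances.* Let $y^*$ satisfy $\forall x\,\phi(y^*,x)$. Write $y^*_{\le p}$ for its prefix of length $p$, and put $v_{(p,t)}=\Gamma(y^*_{\le p}0^{m-p},t)$.

If $v\in\mathrm{box}(\sigma')$, then every nonempty prefix of $y^*$ fits $\sigma'$. Condition (i) then forces $y^*\in\Lambda_m$, which contradicts (ii). So no certificate is valid for such a $\sigma'$. By Lemma 5.2, $I_v$ is an invariant.

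*False instances.* Let $\sigma'$ be any sparse state. Let $\Lambda_p$ list all strings of length $p$ that fit $\sigma'$, and choose a falsifying $x_y$ for each $y\in\Lambda_m$. This certificate is valid for $\sigma'$. Since $\mathit{Init}$ leaves the spare variables free, $\sigma'$ is reachable in one step. Every invariant thus contains all sparse states. By Lemma 5.3, no invariant lies in $\mathrm{CNF}_{2^s}$.

*Parameters.* There are $2cmD$ matrix variables and $s\,m^{O(1)}$ spare variables. As $\log K\le m$, we have $n\le m^\kappa s^{1+\varepsilon/2}$ for a constant $\kappa$ that depends only on $\varepsilon$. Choose $s=m^{\lceil2\kappa/\varepsilon\rceil}$. Then $n\le s^{1+\varepsilon}$, and so $n^{1-\varepsilon}\le s$. ∎

### 7.2 The Limit of the Gap

*Proof of Theorem 7.1(2).* Bounded values of $n$ are handled by brute force. Otherwise, take the largest power of two $w$ with $5n^22^{20w}\le2^{n/\log n}$. Then $w=\Theta(n/\log n)$.

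Run Infer, using the SAT oracle for its queries. In place of the search of Lemma 6.2, use the oracle to find a wide gap, and accept if there is none. Reject if all branches fail. The recursion has $O(2^{4n/w})=n^{O(1)}$ calls.

If a two-clause invariant exists, some call accepts, as in the proof of Theorem 6.1. If a call accepts, then by Lemma 6.2 its invariant $H$ has an equivalent CNF with at most $2^{n/\log n}$ clauses. ∎

## 8 Clausal Inference & Concept Learning

In concept learning, $k$-term DNF is hard to learn with $k$-term hypotheses, and there are two classical remedies for fixed $k$. One is to switch to the opposite normal form [Pitt and Valiant 1988]. The other is to keep the normal form and allow polynomially many terms [Blum and Singh 1990]. The first remedy carries over to invariants, as Lemma 4.3. The second does not.

Recall that an equivalence query returns a state on which the hypothesis and the target differ. An ICE learner [Garg et al. 2014] instead receives an initial state, a bad state or a transition that refutes its hypothesis.

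**Corollary 8.1.** *The class $\mathrm{CNF}_2$ is learnable with $O(n^2)$ equivalence queries on hypotheses in $\mathrm{CNF}_{2n+1}$. In contrast, on systems with an invariant in $\mathrm{CNF}_2$, every ICE learner whose hypotheses are CNFs of polynomial size needs $2^{\Omega(n/\log n)}$ rounds in the worst case.*

*Proof.* An ICE teacher can be implemented with at most one inductiveness query per round. So the second claim follows from Theorem 5.1 with $s=O(\log n)$.

The first claim is essentially the dual of the result of Blum and Singh, and we include the argument for this form of it. Maintain a clause $E_\ell$ for each literal $\ell$, and one more clause $E_*$. Initially each contains all literals. The hypothesis is the conjunction of the surviving clauses.

On a positive counterexample, discard every $E_\ell$ that it falsifies. On a negative counterexample $\sigma$, delete the literals true in $\sigma$ from each surviving $E_\ell$ with $\sigma\models\ell$. If there is no such $E_\ell$, delete them from $E_*$.

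Let the target be $C_1\wedge C_2$. A negative example that satisfies some $\ell\in C_1$ falsifies $C_2$. Hence $E_\ell\supseteq C_2$ always holds for $\ell\in C_1$, and this clause is never discarded. The same holds with the two clauses exchanged. So $E_*$ is updated only by states that falsify $C_1\cup C_2$, and the target always implies $E_*$. Every counterexample therefore discards a clause or deletes a literal, which can happen $O(n^2)$ times. ∎

## 9 Related Work

***Complexity of invariant inference.*** Lahiri and Qadeer [2009] proved that template-based inference is $\Sigma_2^P$-complete. Feldman et al. [2020] proved the same for CNF invariants of polynomial length, and introduced the query models we use. Their hardness results use linearly many clauses, and already concern distinguishing safe systems from unsafe ones. In our systems safety is easy to prove, and only a proof in CNF is hard to find.

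Feldman et al. [2021] and Feldman and Shoham [2022] give efficient algorithms for monotone invariants, and for invariants that are short in both normal forms. They assume a *fence condition* on the reachability of the invariant's boundary. Theorem 5.1 shows that, for CNF output, some extra assumption is needed already at two monotone clauses.

***Limits of clausal proofs.*** Luka and Vizel [2025] extend PDR with auxiliary variables, motivated by systems that have no short resolution-based proof. Our results give a different motivation for such extensions, to which our lower bounds do not apply. Theorem 7.1 is similar in spirit to the non-automatability of resolution [Atserias and Müller 2020], although here the search has a SAT oracle.

***Proper learning.*** Alekhnovich et al. [2008] prove hardness of learning DNF with DNF hypotheses. Angluin [1990] proved a superpolynomial lower bound for equivalence queries with DNF hypotheses, and Hellerstein et al. [2012] determined the complexity to be $2^{\tilde\Theta(\sqrt n)}$ for polynomial-size targets. Despite the similar exponent, those query lower bounds need a growing number of terms. Our argument that each answer eliminates few targets follows Angluin's method of approximate fingerprints. The new ingredient is Lemma 5.3, in which inductiveness makes the loss compound from row to row.

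***Techniques.*** Counting maximal independent sets through small subsets that constrain them is a known idea [Kleitman and Winston 1982; Balas and Yu 1989]. Lemma 6.2 applies it at many scales, which avoids a logarithmic loss in the exponent. The use of explicit expanding graphs for inapproximability at the second level of the polynomial hierarchy is due to Umans [1999], who used dispersers. The view of expansion as a bound on list size appears in Guruswami et al. [2009].

## 10 Conclusion

Requiring a CNF over the state variables raises the black-box cost of exploiting a two-clause invariant from polynomial to $2^{\Theta(\sqrt n)}$. No generalization heuristic in the Hoare-query model avoids this cost. White-box access does not restore polynomial time unless the polynomial hierarchy collapses, whereas a change of normal form does.

We leave open whether the logarithmic factor in the exponent of Theorem 6.3 is needed for fixed $k\ge3$. We also do not know where, between $2^{n^{1-\varepsilon}}$ and $2^{n/\log n}$, the gap problem stops being $\Sigma_2^P$-hard.
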